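# Verifying Unlabeled Graphs with Fewer than $n^{3/2}$ Edge Counting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether two hidden simple graphs on $n$ vertices are exactly isomorphic, given edge counting queries to each. Deterministic algorithms need $\Theta(n^2/\log n)$ queries, as many as learning both graphs. We give an adaptive, bounded-error randomized algorithm that decides isomorphism, and finds an isomorphism when there is one, using $\tilde O(n^{3/2-1/400})$ queries. This is polynomially less information than the $O(n^{3/2}\log n)$ bits kept by a recent one-pass streaming algorithm. The main tool is an entropy argument showing that, once the errors of $t$ candidate bijections have been learned, only $2^{\tilde O(n/t+1)}$ candidates need to be kept. The same tool extends Freivalds' fingerprinting technique to decide isomorphism from $\tilde O(\sqrt n)$ matrix-vector products. All bounds count queries and place no limit on computation.

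## 1 Introduction

Suppose two laboratories have each assembled a copy of the same reaction network and want to confirm that the copies agree. If they use the same names for the vertices, this is easy. Reyzin and Srivastava [12] showed that counting the edges in one random vertex set exposes any discrepancy with probability at least $1/4$. If only one network is hidden and the names are lost, $O(n\lg n)$ such counts test all $n!$ namings at once.

When both networks are hidden and share no names, this method fails. We cannot query corresponding sets in the two graphs, because the correspondence is what we are looking for. We call this task **unlabeled verification**: given query access to graphs $G$ and $G'$, decide whether they are isomorphic. There is no promise on the graphs, and a single wrong edge must be noticed.

We consider two types of queries, each addressed to one of the graphs.

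- **Edge counting query (EC)**: given a vertex set, report how many edges it induces. *This is the model of [9, 12].*
- **Matrix-vector query (MV)**: given a vector over a prime field of size polynomial in $n$, report its product with the adjacency matrix. *This is the operation behind fingerprinting [6]; see also [13].*

The exponent $3/2$ is a natural threshold for this problem. If we read $nk$ random entries of each adjacency matrix, a given bijection aligns about $k^2$ of them. Excluding $n!$ bijections then takes $k\geq\sqrt n$, even for graphs that are far from isomorphic.

Our main result, Theorem 8, goes below this threshold for the exact problem on arbitrary graphs. The gain in the exponent is small, and we do not determine the true complexity. Table 1 lists the bounds. After reviewing earlier work, we show what can be gained by learning the errors of a few bijections, and then apply this to verification.

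| Query | Algorithm | Upper bound | Lower bound |
|---|---|---|---|
| **EC** | deterministic | $O(n^2/\lg n)$ [9] | $\Omega(n^2/\lg n)$ |
| **EC** | randomized | $\tilde O(n^{3/2-1/400})$ | $\Omega(n)$ to output an isomorphism |
| **MV** | randomized | $\tilde O(\sqrt n)$ | |

**Table 1.** Adaptive query bounds for unlabeled verification. $\tilde O$ hides powers of $\lg n$.

## 2 Previous Work

Grebinski and Kucherov [9] show that $\Theta(n^2/\lg n)$ **EC** queries learn an arbitrary graph. Reyzin and Srivastava [12] introduce verification with these queries. We use the following case of their Theorem 13: if $D\ne D'$ are rational symmetric matrices with zero diagonal and $x\in\{0,1\}^n$ is uniform, then $\Pr[x^TDx\neq x^TD'x]\ge 1/4$.

The closest result to ours is the recent preprint [15], which decides exact isomorphism in one pass over a stream using $O(n^{3/2}\log n)$ bits. We take its exponent as the one to beat. Our algorithm is adaptive, so it does not improve the one-pass bound itself.

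In property testing, the graphs are promised to be isomorphic or far from isomorphic. Fischer and Matsliah [5] solve this problem with $\tilde O(n^{5/4})$ adjacency queries, and Onak and Sun [11] with $n^{1+o(1)}$. From this line of work we borrow the use of overlapping random samples. Naming vertices by their adjacencies to a small set is an older idea; see Babai [2]. Extending a solution by best responses to a sample follows Goldreich, Goldwasser and Ron [8].

Bei, Chen and Zhang [3] study isomorphism of unknown graphs by trial and error. As we do, they connect vertex pairs that have been compared and track the resulting components. Our analysis of such components uses the entropy increments of a random walk, as in Kaimanovich and Vershik [10]. Bounding the entropy of a sparse random object by combining many copies is related to arguments of Gilmer [7] and of Brakensiek and Guruswami [4].

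## 3 Learning Defects

The graphs have disjoint vertex sets $V,V'$ of size $n$ and adjacency matrices $A,B$, with rows $A_u,B_v$. An *entry* is an element of $\Omega=V^2\cup V'^2$. A *candidate* is a bijection $\sigma:V\to V'$, and it acts on entries coordinatewise. It *violates* $e\in V^2$ if $A(e)\neq B(\sigma e)$. Its *defect* is the matrix
$$C_\sigma(u,j)=B(\sigma u,j)-A(u,\sigma^{-1}j),\qquad u\in V,\ j\in V'.$$
Thus $C_\sigma=PB-AP$, where $P$ is the permutation matrix of $\sigma$. The candidate is an isomorphism exactly when $C_\sigma=0$.

Fix a linear order on candidates. If the graphs are isomorphic, let $\pi$ be the first isomorphism. Our algorithms maintain an explicit set $S$ of candidates and *prune* it, meaning that they delete candidates while keeping $\pi$.

We take $n$ large and ignore integer rounding. Every step uses fresh randomness. Unless a probability is stated, claims hold with high probability (w.h.p.), meaning that failure has probability $n^{-c}$ for a sufficiently large constant $c$. Fix a prime $p$ with $n^2<p\le 2n^2$. For two vertices of the same graph, $d(u,v)$ is the Hamming distance between their rows.

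**Proposition 1** *The following can be done with **EC** queries, in either graph.*

*(a) Compute the inner product of a row with a vector of polynomially bounded integers, using $O(\lg n)$ queries.*

*(b) Compute symmetric estimates $\hat d$ with $d\le\hat d\le 2d$ for all pairs, using $\tilde O(n)$ queries.*

*(c) On a given set of columns, learn the difference of two rows, or of a row and a known $0/1$ vector. This takes $\tilde O(m+1)$ queries if the difference has $m$ nonzero entries there.*

*(d) Learn $C_\sigma$ using $O(b+\lg n)$ queries, if it belongs to a known family of at most $2^b$ matrices.*

*Proof.* The number of neighbors of $u$ in $W$ is $\mathbf{EC}(W\cup\{u\})-\mathbf{EC}(W\setminus\{u\})$, and binary expansion gives (a). For (b), project all rows onto $O(\lg n)$ random sign vectors. After scaling, this preserves all squared Euclidean distances within a factor $1\pm\frac13$ [1]. For (c), find the nonzero entries by binary search, testing each interval with $O(\lg n)$ random inner products.

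For (d), the matrix $D=C_\sigma P^T$ is symmetric with zero diagonal. If $x$ is the indicator of $X\subseteq V$, then $x^TDx=2(\mathbf{EC}(\sigma X)-\mathbf{EC}(X))$. By the result of [12] quoted above, each random $X$ eliminates any given wrong possibility for $D$ with probability at least $1/4$. $\square$

We will often learn the differences of all pairs in some vertex set that satisfy $\hat d\le s$. It suffices to apply (c) along a spanning forest of these pairs.

The *two-sided test of width $q$* draws uniform $n\times q$ matrices $X,Y$ over $\mathbb F_p$ and obtains $BX$ and $AY$. It then deletes every $\sigma$ for which
$$Y^TC_\sigma X=Y^TP(BX)-(AY)^TPX$$
is nonzero. It costs $2q$ **MV** queries, or $\tilde O(nq)$ **EC** queries.

**Proposition 2** *If a matrix $C$ has rank at least $r\geq1$ over $\mathbb F_p$, and $X,Y$ are uniform with $q\ge 2r+2$ columns, then $\Pr[Y^TCX=0]\le p^{-qr/2}$.*

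*Proof.* Choose $r$ independent rows of $C$. The corresponding rows of $CX$ are independent and uniform, so they have rank $r-i$ with probability at most $\binom ri p^{-(q-r)i}$. In that event $Y^TCX=0$ has probability at most $p^{-q(r-i)}$. Summing over $i$ gives at most $2^rp^{-(q-r)r}\le p^{-qr/2}$. $\square$

Let $\chi$ be a partition of $\Omega$, and write $\chi(e)$ for the part containing $e$. Regard each candidate as the involution $\sigma\cup\sigma^{-1}$ of $V\cup V'$, so that it permutes $\Omega$. Two candidates are *$\chi$-equivalent* if $\chi\circ\sigma=\chi\circ\sigma'$ on all of $\Omega$.

**Proposition 3** *Suppose we know the two adjacency matrices up to an additive constant on each part of $\chi$. Then, without queries, we can prune $S$ to at most one candidate per $\chi$-equivalence class.*

*Proof.* Write $A=A_0+E$ and $B=B_0+E$, where $A_0,B_0$ are known and $E$ is constant on parts. Then
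$$\sum_{e\in V^2}A(e)B(\sigma e)=\sum_{e\in V^2}A_0(e)B_0(\sigma e)+\sum_{e\in V^2}A(e)E(\sigma e)+\sum_{e'\in V'^2}E(\sigma^{-1}e')B_0(e').$$
The last two sums depend only on the class of $\sigma$. The left side is largest when $\sigma$ violates the fewest entries. In each class, keep the first candidate maximizing the first sum on the right, which is known. This keeps $\pi$. $\square$

**Theorem 4** *Let $\pi\in S$, let $t\ge1$ and let $0<\eta<1$. By learning the defects of at most $t$ members of $S$, a randomized algorithm can replace $S$ with a subset of size*
$$2^{O((n\lg^3n/t+1)/\eta)}$$
*that contains $\pi$ with probability at least $1-\eta$.*

*Proof.* For $T\subseteq S$, let $\chi_T$ be the partition of $\Omega$ into orbits of the group generated by $T$. The defect of $\tau\in T$ gives the difference between the values at $e$ and $\tau e$ for every $e$. So the defects of $T$ determine the matrices up to a constant on each part of $\chi_T$.

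Let $\nu$ be any distribution on $S$. Lemma 5 below gives a set $T$ of at most $t$ candidates for which the $\chi_T$-class of $\sigma\sim\nu$ has entropy at most $h=O(n\lg^3n/t+1)$. By Markov's inequality, the classes of probability at least $2^{-h/\eta}$ have total probability at least $1-\eta$.

Thus for every $\nu$ there is a pair $(T,S')$ such that $S'$ is a union of at most $2^{h/\eta}$ classes and $\nu(S')\ge1-\eta$. By the minimax theorem, some distribution on such pairs puts each fixed member of $S$ in $S'$ with probability at least $1-\eta$. Draw a pair from it, learn the defects of $T$, and apply Proposition 3 to $S'$. $\square$

**Lemma 5** *For every distribution $\nu$ on $S$ there is a set $T\subseteq S$ with $|T|\le t$ such that, for $\sigma\sim\nu$,*
$$H(\chi_T\circ\sigma)=O(n\lg^3n/t+1).$$

*Proof.* Put $\delta=c\lg n/t$ for a large constant $c$. We first find $T$ such that every part $O$ of $\chi_T$ satisfies
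$$\mathbb E_\sigma|O\setminus\sigma O|\le\delta|O|.\tag{1}$$
This is trivial if $\delta>1$. Otherwise we use the matrix Chernoff bound [14]: if independent positive semidefinite $m\times m$ matrices have norms at most $R$ and expectations summing to $I$, their sum has an eigenvalue at most $1/2$ with probability at most $me^{-1/(8R)}$.

Let $\Delta_\sigma$ be the identity minus the permutation matrix of $\sigma$ on $\Omega$. Since $\sigma$ is an involution, $0\preceq\Delta_\sigma\preceq2I$. Set $M=\mathbb E\Delta_\sigma+\delta I$ and draw $\tau_1,\dots,\tau_t$ independently from $\nu$. Apply the bound to the matrices $t^{-1}M^{-1/2}(\Delta_{\tau_i}+\delta I)M^{-1/2}$, with $R=3/(t\delta)$. With positive probability,
$$\frac1t\sum_i\Delta_{\tau_i}+\delta I\succeq \frac M2.$$
Fix such a set $T=\{\tau_1,\dots,\tau_t\}$ and write $\chi=\chi_T$. Every $\Delta_{\tau_i}$ annihilates the indicator of a part $O$. Evaluating both quadratic forms on this indicator gives (1).

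Now let $g_i=\sigma_i\gamma_i$, where $\sigma_i\sim\nu$ and $\gamma_i$ is uniform in the group generated by $T$, all independently. For any entry $e$, the entry $\gamma_ie$ is uniform in $\chi(e)$. Hence (1) gives $\Pr[\chi(g_ie)\ne\chi(e)]\le\delta$.

Let $w_j=g_j\cdots g_1$. The mutual information $I(g_1;w_{j+1})$ equals $H(w_{j+1})-H(w_j)$, and it is nonincreasing in $j$ by data processing. Every $w_j$ is a permutation of $2n$ points and so has entropy $O(n\lg n)$. Telescoping, for $j=\lfloor1/(4\delta)\rfloor$ we get
$$I(g_1;w_{j+1})=O(\delta n\lg n).$$

Given $g_1$, each entry $e$ satisfies $\chi(w_{j+1}e)=\chi(g_1e)$ with probability at least $1-j\delta\geq 3/4$. Take $O(\lg n)$ copies of $w_{j+1}$ that are independent given $g_1$. A majority vote at each entry recovers all of $\chi\circ g_1$ except with probability $n^{-2}$. By Fano's inequality, $\chi\circ g_1$ has entropy $O(1)$ given the copies.

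By conditional independence, the copies together carry at most the sum of their individual informations about $g_1$. Therefore $H(\chi\circ g_1)=O(\delta n\lg^2n+1)$. Finally, $H(\chi\circ\sigma_1)=H(\chi\circ g_1\mid\gamma_1)\le H(\chi\circ g_1)$. $\square$

## 4 Unlabeled Verification

We begin with two simple lower bounds.

**Proposition 6** *Deterministic unlabeled verification takes $\Theta(n^2/\lg n)$ **EC** queries.*

*Proof.* If the inputs $(G_1,G_1)$ and $(G_2,G_2)$ produce the same answers, so does $(G_1,G_2)$. Hence there are at least as many answer sequences as isomorphism classes, of which there are at least $2^{\binom n2}/n!$. Each answer takes at most $n^2$ values. For the upper bound, learn both graphs [9]. $\square$

**Proposition 7** *Outputting an isomorphism with probability $2/3$ requires $\Omega(n)$ **EC** queries.*

*Proof.* Let $G$ be a fixed path and $G'$ a uniformly random path. An isomorphism identifies $G'$ among $n!/2$ possibilities, and $q$ queries have at most $n^{2q}$ outcomes. $\square$

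**Theorem 8** *There is an adaptive randomized algorithm that makes $\tilde O(n^{3/2-1/400})$ **EC** queries to two arbitrary hidden simple graphs on $n$ vertices. With probability at least $2/3$, it outputs an isomorphism if there is one, and otherwise reports that there is none.*

*Proof.* Set
$$L=n^{1/400},\qquad k=\sqrt n/L=L^{199},\qquad s_0=n/k=L^{201},\qquad s_1=n/L^3,\qquad \epsilon=L^{-9}.$$
The algorithm rejects if it exceeds a budget of $\tilde O(nk)$ queries or runs out of candidates. Before it outputs $\sigma$, it compares $\mathbf{EC}(X)$ with $\mathbf{EC}(\sigma X)$ on $O(\lg n)$ random sets $X$. By [12], nonisomorphic graphs are then rejected w.h.p. So assume that $\pi$ exists.

Compute $\hat d$, and start with the set $S$ of candidates satisfying
$$\tfrac12\hat d(u,v)\le\hat d(\sigma u,\sigma v)\le2\hat d(u,v)\quad\text{for all }u,v\in V.\tag{2}$$
This set contains $\pi$. Call $\sigma$ and $\sigma'$ *$s$-close* if $g=\sigma^{-1}\sigma'$ satisfies $\hat d(u,gu)\le s$ for every $u\in V$. Let $\Phi(s)$ be the logarithm of the least number of sets of pairwise $s$-close candidates that partition the current $S$.

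We prune four times, each time with $\tilde O(nk)$ queries.

- *Step 1* (Lemmas 9 and 10) achieves $\Phi(s_1)=\tilde O(n/L^6)$.
- *Step 2* (Lemma 11) ensures that, from then on,
$$\Phi(s_0)\le\Phi(s_1)+\tilde O(k),\qquad \lg|S|\le\Phi(s_1)+\tilde O(n/k).\tag{3}$$
In particular, $\lg|S|=\tilde O(n/L^6)$.
- *Step 3* (Lemma 12) achieves $\Phi(s_1)=\tilde O(k)$. By (3), now $\Phi(s_0)=\tilde O(k)$ and $\lg|S|=\tilde O(n/k)$.
- *Step 4* (Lemma 13) places all remaining defects in a known family of size $2^{\tilde O(L^{212})}$.

By Proposition 1(d), any remaining defect can now be learned with $\tilde O(L^{212})$ queries. Apply Theorem 4 with $t=L^{300}$ and $\eta=1/10$. This costs $\tilde O(L^{512})$ queries, which is less than $nk=L^{599}$, and leaves $2^{\tilde O(L^{100})}$ candidates. By Proposition 2 with $r=1$, a two-sided test of width $k$ deletes all those with nonzero defect. Output the first survivor. The isomorphism $\pi$ survives with probability at least $9/10-o(1)$. $\square$

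Step 1 is where the birthday threshold is overcome. We collect pairs of entries that usually have equal values, so that reading one entry of $A$ predicts many entries of $B$.

Call a pair $(e,e')\in V^2\times V'^2$ *false* if $A(e)\neq B(e')$. We will build a set of pairs called *links*. An entry $e'\in V'^2$ is *saturated* if it has $\beta=L^{12}$ links. A pair $(e,e')$ is *open* if it is not a link and $e'$ is not saturated.

**Lemma 9** *With $\tilde O(nk)$ queries we can build a set of links such that:*

*(i) each entry of $V'^2$ has at most $\beta$ links, and each entry of $V^2$ has $O(L^{107})$;*

*(ii) at most $\epsilon n^2$ links are false;*

*(iii) at most $\epsilon n^2$ of the pairs $(e,\pi e)$ are open.*

*Proof.* Put $\lambda=L^{21}$ and $\theta=L^{-17}$. For matchings $M,N\subseteq V\times V'$, let $M\otimes N$ consist of the pairs $((u,w),(u',w'))$ with $(u,u')\in M$ and $(w,w')\in N$. No entry occurs twice in $M\otimes N$.

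*Sampling.* Choose $U\subseteq V$ and $U'\subseteq V'$ by taking each vertex independently with probability $\theta$. Read each entry of $U^2$ and $U'^2$ independently with probability $k/(\theta^2n)$, at a cost of $O(nk)$. Call a matching $M\subseteq U\times U'$ *plausible* if $\theta^2n/2\le|M|\le2\theta^2n$ and no false pair of $M\otimes M$ had both of its entries read in this sample.

Suppose a matching of this size has more than an $\epsilon/(4\lambda)$ fraction of false pairs in $M\otimes M$. It is plausible with probability at most
$$\exp(-\epsilon k^2/(16\lambda))=\exp(-nL^{-32}/16).$$
There are only $\exp(O(nL^{-34}\lg n))$ matchings of this size, so no such matching is plausible.

*Adding links.* Start with no links, and give each pair the score $\mathbf 1[\text{open}]-\lambda\mathbf 1[\text{false}]$. We perform a round as long as some plausible $M$ has at least an $\epsilon/2$ fraction of open pairs in $M\otimes M$. For such an $M$, the mean score on $M\otimes M$ is at least $\epsilon/4$.

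A round uses the following *response step*. Suppose $M\otimes N$ has mean score at least $\gamma=\Omega(\epsilon)$. Sample $a=O(\lambda^2\epsilon^{-2}\lg n)=O(L^{60}\lg n)$ elements of $N$, and read their columns in $A$ and $B$. By Hoeffding's inequality, this estimates the mean score of every $(u,u')\in V\times V'$ against $N$ to within $\gamma/8$.

Let $M^*$ be the lexicographically first maximum matching among the vertex pairs with estimate at least $3\gamma/8$. Then $M^*\otimes N$ has mean score at least $\gamma/4$. Scores are at most $1$, so at least a $\gamma/2$ fraction of $M$ has mean score at least $\gamma/2$ against $N$. These pairs qualify, and so $|M^*|\ge\gamma|M|/2$.

Apply the response step to $M\otimes M$ with $\gamma=\epsilon/4$. Apply it again, to the second factor of $M^*\otimes M$, with $\gamma=\epsilon/16$. We obtain matchings $M^*,N^*$ of size $\Omega(\epsilon\theta^2n)$ such that $M^*\otimes N^*$ has mean score at least $\epsilon/64$. Make every open pair of $M^*\otimes N^*$ a link.

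A round adds $\Omega(\epsilon^3\theta^4n^2)=\Omega(n^2L^{-95})$ links, at most one per entry. Since the mean score is positive, at most a $1/\lambda$ fraction of them are false. There can never be more than $\beta n^2$ links. So there are $O(L^{107})$ rounds and at most $\beta n^2/\lambda=\epsilon n^2$ false links, which proves (i) and (ii). The rounds cost $\tilde O(nL^{167})\le nk$ queries in all.

*Property (iii).* For fixed $A$ and $B$, the final set of links is determined by the $2a$ vertex pairs sampled in each round. It therefore belongs to a family of size $\exp(\tilde O(L^{167}))$ that does not depend on $U$ or $U'$.

Fix a member of this family that fails (iii). Let $M_\pi=\{(u,\pi u):u\in U,\ \pi u\in U'\}$. It includes each $u$ independently with probability $\theta^2$. The number of open pairs in $M_\pi\otimes M_\pi$ has mean at least $\epsilon\theta^4n^2$, and one vertex changes it by at most $2n$. By McDiarmid's inequality it is at least $\frac34\epsilon\theta^4n^2$, except with probability
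$$\exp(-\Omega(\epsilon^2\theta^8n))=\exp(-\Omega(L^{246})).$$
By a union bound, this holds for all members that fail (iii). Also $|M_\pi|=(1\pm o(1))\theta^2n$, and $M_\pi$ is plausible because it has no false pairs. Hence the rounds cannot stop at a set of links that fails (iii). $\square$

**Lemma 10** *With $\tilde O(nk)$ queries we can prune $S$ so that every candidate violates at most $3\epsilon n^2$ entries. Then $\Phi(s_1)=\tilde O(n/L^6)$.*

*Proof.* Build the links of Lemma 9, and delete each $\sigma$ for which more than $\epsilon n^2$ pairs $(e,\sigma e)$ are open. Choose independent samples $I,J\subseteq V^2$ at rate $\rho=k/n$, and read $A$ on both.

Let $K$ be the set of saturated entries that have a link to $J$. Guess the value of each one from such a link. The number of wrong guesses is at most the number of false links at $J$, which is $O(nk)$ by (i), (ii) and a Chernoff bound. Correcting the guesses row by row with Proposition 1(c), we learn $B$ on $K$ with $\tilde O(nk)$ queries. Delete each $\sigma$ that violates some $e\in I$ with $\sigma e\in K$.

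Suppose $\sigma$ passed the first deletion and violates more than $3\epsilon n^2$ entries. At most $\epsilon n^2$ of the violations come from open pairs, and at most $\epsilon n^2$ from links. So there is a set $Z$ of more than $\epsilon n^2$ saturated entries whose preimages are violated. Each of them lies in $K$ with probability at least $\beta\rho/2$.

By (i), we can color $Z$ with $O(\beta L^{107})$ colors so that entries of one color have no linked entry in common. Within a color, membership in $K$ is independent. The colors of at least half the average size contain at least half of $Z$. Each of these colors has $\Omega(\epsilon nk/L^{107})=\Omega(nL^{83})$ expected members in $K$. Chernoff bounds give $|Z\cap K|\ge\epsilon\beta\rho n^2/8$, except with probability $\exp(-\Omega(nL^{83}))$.

Given this, $I$ misses all the preimages of $Z\cap K$ with probability at most $\exp(-\epsilon\beta k^2/8)=\exp(-nL/8)$. A union bound over $n!$ candidates proves the first claim.

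For the second claim, call $u$ *bad* for $\sigma$ if more than $s_1/100$ entries $(u,w)$ are violated. There are $O(n/L^6)$ bad vertices. By Hoeffding's inequality, some multiset $R$ of $O(L^6\lg n)$ columns estimates the following to within $s_1/(100n)$: the fraction of violations in each row, and $d(u,v)/n$ for each pair. Encode $\sigma$ by $R$, the bad set, and the values of $\sigma$ on both. This takes $\tilde O(n/L^6)$ bits.

Suppose $\sigma$ and $\sigma'$ have the same code, and $\sigma'u=\sigma v$. If $u$ or $v$ is bad, then $u=v$. Otherwise,
$$A(u,w)=B(\sigma'u,\sigma'w)=B(\sigma v,\sigma w)=A(v,w)$$
for all but a $4s_1/(100n)$ fraction of $w\in R$. Hence $d(u,v)\le s_1/20$, and the two candidates are $s_1$-close. $\square$

Below the scale $s_1$, differences of rows are sparse, so we can afford samples that overlap.

**Lemma 11** *With $\tilde O(nk)$ queries we can prune $S$ so that (3) holds for $S$ and all its nonempty subsets.*

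*Proof.* Do the following for each $s=s_1,s_1/2,s_1/4,\dots$ with $s\ge k$. Sample $W\subseteq V$ and $W'\subseteq V'$ at rate $k/s$. Learn $A_u-A_v$ on $W$ whenever $\hat d(u,v)\le s$, and $B_u-B_v$ on $W'$ whenever $\hat d(u,v)\le2s$. Each sampled difference has $\tilde O(k)$ nonzero entries, so the cost is $\tilde O(nk)$.

Keep $\sigma$ only if it has a *witness*. This is a set $O\subseteq W\cap\sigma^{-1}W'$ of size $O((n/s)\lg n)$ such that, whenever $\hat d(u,v)\le s$:

1. $A(u,w)-A(v,w)=B(\sigma u,\sigma w)-B(\sigma v,\sigma w)$ for all $w\in O$;
2. if $\hat d(u,v)>s/2$, then $A(u,w)\ne A(v,w)$ for some $w\in O$.

By (2), these conditions can be checked from what we have learned. The set $W\cap\pi^{-1}W'$ is a random sample of rate $k^2/s^2\ge L/s$. A subsample of rate $O(\lg n/s)$ separates all pairs with $d>s/4$, so $\pi$ has a witness.

Suppose $\sigma$ and $\sigma'$ are $s$-close, have the same witness $O$, and agree on $O$. Then $g=\sigma^{-1}\sigma'$ maps each component of the graph $\{\hat d\le s\}$ on $V$ onto itself. Fix $w\in O$. By condition 1, the function $\varphi(u)=B(\sigma u,\sigma w)-A(u,w)$ is constant on components, and so is its analogue $\varphi'$ for $\sigma'$. Hence
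$$\varphi'(u)-\varphi(gu)=A(gu,w)-A(u,w)$$
is constant on components. The right side sums to zero over each component, so it vanishes. By condition 2, $\sigma$ and $\sigma'$ are $s/2$-close.

A witness and its image take $\tilde O(n/s)$ bits, so $\Phi(s/2)\le\Phi(s)+\tilde O(n/s)$. Summing over the scales gives $\Phi(s_0)\le\Phi(s_1)+\tilde O(k)$ and $\Phi(k)\le\Phi(s_1)+\tilde O(n/k)$, for any subset of the survivors.

Finally, learn the full row differences of all pairs with $\hat d\le2k$. As $A$ and $B$ are symmetric, this determines them up to a constant on each product of two components of $\{\hat d\le 2k\}$. By (2), $k$-close candidates are equivalent for this partition of $\Omega$. After we apply Proposition 3, no two candidates are $k$-close, so $\lg|S|=\Phi(k)$. $\square$

**Lemma 12** *If $\lg|S|=\tilde O(n/L^6)$, then with $\tilde O(nk)$ queries we can prune $S$ so that $\Phi(s_1)=\tilde O(k)$.*

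*Proof.* Sample $R\subseteq V$ at rate $k/n$ and read its rows. Every pair with $\hat d>s_1$ is separated by at least $k/(4L^3)$ vertices of $R$. For each $v\in V'$, independently, draw $k$ uniform vectors over $\mathbb F_p$ and obtain their inner products with $B_v$. Delete $\sigma$ if, for some $w\in R$, the vector $A_w\circ\sigma^{-1}$ does not give the inner products recorded for $B_{\sigma w}$.

If $C_\sigma$ has $x$ nonzero rows in $R$, then $\sigma$ survives with probability $p^{-kx}$. By a union bound, every survivor has $x=\tilde O(n/(kL^6))=\tilde O(k/L^4)$.

Let two survivors agree on $R$, and put $g=\sigma^{-1}\sigma'$. If row $w\in R$ is zero in both defects, then $A(w,u)=A(w,gu)$ for all $u$. So only $\tilde O(k/L^4)$ vertices of $R$ can separate $u$ from $gu$, and the survivors are $s_1$-close. The restriction of a candidate to $R$ takes $\tilde O(k)$ bits. $\square$

**Lemma 13** *If $\lg|S|=\tilde O(n/k)$ and $\Phi(s_0)=\tilde O(k)$, then with $\tilde O(nk)$ queries we can prune $S$ so that all defects lie in a known family of size $2^{\tilde O(L^{212})}$.*

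*Proof.* In each graph, take a rooted spanning forest of $\{\hat d\le2s_0\}$. Modify it by joining each vertex only to its first child and chaining the remaining children in order. This gives forests $F$ on $V$ and $F'$ on $V'$ with the same components as before, maximum degree $3$, and $\hat d\le8s_0$ on every edge. We perform three tests.

*Rank.* Run the two-sided test of width $k$. Since $\lg|S|=\tilde O(kL^2)$, Proposition 2 shows that every surviving defect has rank less than $L^3$ over $\mathbb F_p$.

*Block sums.* For components $Q$ of $F$ and $Q'$ of $F'$, the sum of $C_\sigma$ over $Q\times Q'$ is
$$\sum_{\sigma Q\times Q'}B-\sum_{Q\times\sigma^{-1}Q'}A.$$
By (2), $s_0$-close candidates have the same sets $\sigma Q$ and $\sigma^{-1}Q'$. So only $2^{\tilde O(k)}$ matrices of block sums occur. Run a two-sided test of sufficiently large width $\tilde O(k)$, with the columns of $X$ and $Y$ uniform among vectors constant on components. Proposition 2 applies to the matrix of block sums, with $r=1$. Since $p>n^2$, all block sums of all survivors are zero.

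*Forest edges.* Sample vertices of both graphs at rate $k/s_0=L^{-2}$. Learn the full row differences of all sampled pairs with $\hat d\le16s_0$, at a cost of $\tilde O(nk)$. Call an edge $uv$ of $F$ *broken* if rows $u$ and $v$ of $C_\sigma$ differ. Their difference is
$$(B_{\sigma u}-B_{\sigma v})-(A_u-A_v)\circ\sigma^{-1}.$$
By (2), it has $O(s_0)$ nonzero entries, and it is known if $u,v,\sigma u,\sigma v$ were all sampled. Delete $\sigma$ if a broken edge is seen. Treat $F'$ and the columns of $C_\sigma$ in the same way.

Among $h$ broken edges, at least $h/5$ are disjoint, and these are seen independently with probability $L^{-8}$ each. By a union bound, every survivor has $h=\tilde O(L^8n/k)=\tilde O(L^{209})$ broken edges.

To describe the differences along $F$, list the broken edges, a basis over $\mathbb F_p$ chosen from their difference vectors, and the coefficients of the other vectors in this basis. The basis has fewer than $L^3$ members, so this takes $\tilde O(L^3(h+s_0))=\tilde O(L^{212})$ bits. The differences have integer entries in $[-2,2]$, so their residues determine them. Do the same for $F'$.

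Together these data determine $C_\sigma$ up to a constant on each block $Q\times Q'$. The zero block sums determine the constants. $\square$

This establishes all four steps of Theorem 8. Since an output can be checked by the verifier of [12], repetition reduces the error to $\alpha$ at the cost of a factor $O(\log(1/\alpha))$.

### 4.1 Relation to Fingerprinting

Freivalds' technique [6] tests whether two matrices are equal by multiplying them by a random vector. Theorem 4 gives a version that tests equality up to renaming the indices. It needs none of Lemmas 9–13. Its total information matches the exponent of [15], and it uses only matrix-vector products.

**Theorem 14** *Isomorphism of two arbitrary hidden simple graphs on $n$ vertices can be decided with probability at least $2/3$ using $\tilde O(\sqrt n)$ adaptive **MV** queries.*

*Proof.* We first note that a defect $C$ of rank less than $2r$ can be learned with $O(r)$ queries. Draw $X,Y$ with $2r+O(1)$ columns, and compute $CX$ and $Y^TC$ from $C=PB-AP$. Let $C=C_1C_2$ be a rank factorization. W.h.p. $Y^TC_1$ is injective and $C_2X$ is surjective. Any generalized inverse $Z$ of $Y^TCX$ then satisfies $C_2XZY^TC_1=I$, and so $C=(CX)Z(Y^TC)$.

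Let $r_0$ be the power of two in $[\sqrt n,2\sqrt n)$. Start with all candidates and run a two-sided test of width $2r_0+2$. By Proposition 2 and a union bound over $n!$ candidates, all surviving defects have rank less than $r_0$.

For $r=r_0/2,r_0/4,\dots,1$, suppose all remaining defects have rank less than $2r$. Apply Theorem 4 with $t=\lceil\sqrt n/r\rceil$ and $\eta=1/(10\lg n)$. This costs $O(\sqrt n)$ queries and leaves $2^{\tilde O(r\sqrt n)}$ candidates. A two-sided test of width $\tilde O(\sqrt n)$ then deletes every candidate whose defect has rank at least $r$.

After the last phase only isomorphisms remain. If $\pi$ exists, it survives all the phases with probability at least $9/10-o(1)$. $\square$

## 5 Discussion

A large gap remains between $\Omega(n)$ and $\tilde O(n^{3/2-1/400})$ for finding an isomorphism with **EC** queries. We have not optimized the constant $1/400$, which is limited by Lemma 9. We suspect that $\tilde O(n)$ queries suffice, but have not been able to prove this. Theorem 4 leaves very few candidates when defects are cheap to learn, and the difficulty lies in making them cheap.

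Lemma 9 uses polynomially many rounds of adaptivity. It would be interesting to know whether the exponent $3/2$ can be beaten in a constant number of rounds, and whether $\sqrt n$ can be beaten for **MV** queries.

Finally, the fingerprint of a labeled graph can be computed from that graph alone, while our algorithms choose their queries by looking at both graphs. We do not know whether subquadratically many queries can compute a short fingerprint of one hidden graph such that, with shared randomness and good probability, two fingerprints agree exactly when the graphs are isomorphic.
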